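# BOUNDED STEIN KERNELS AND THE LIMIT LAWS OF A REGRESSION ESTIMATOR UNDER NEGATIVE ASSOCIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the weighted estimator in a fixed-design regression whose errors form a linear process with identically distributed, negatively associated innovations of finite variance. We assume no decay of the covariances. Suppose that the coefficients of the innovations in the estimator are uniformly small and asymptotically nonnegative, and that its variance has the same order as under independence. We prove that the possible subsequential limits of the standardized estimator are exactly the standardized laws with a bounded Stein kernel. The supremum of the kernel determines, up to an absolute factor, the largest variance compatible with a given limit. We also derive a Berry-Esseen type upper bound for the tails. Under the same condition on the coefficients, it shows that the 95% interval for the mean of the estimator, computed as if the innovations were independent, has asymptotic coverage at least 94.09%.

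## 1. Introduction

Let observations follow the model

$$Y_{ni}=g(x_{ni})+\epsilon_{ni},\qquad 1\le i\le n,\tag{1.1}$$

with nonrandom design points. At a fixed point $x_0$, the unknown function $g$ is estimated by

$$g_n=\sum_{i=1}^n w_{ni}Y_{ni},\tag{1.2}$$

where the weights $w_{ni}=w_{ni}(x_0)$ are nonrandom. We work with the errors of Liang and Li [6], scaled so that the innovations have unit variance.

**(A1)** The vector $(\epsilon_{n1},\dots,\epsilon_{nn})$ is distributed as $(V_1,\dots,V_n)$, where $V_t=\sum_{j\in\mathbb Z}\psi_je_{t-j}$ and $\sum_j|\psi_j|<\infty$. The $e_t$ are identically distributed and negatively associated, with $Ee_t=0$ and $Ee_t^2=1$.

A family is *negatively associated* (NA) if coordinatewise nondecreasing functions of two disjoint finite subfamilies never have positive covariance. Nondecreasing functions of the individual members of an NA family are NA, and so is a union of independent NA families; see Joag-Dev and Proschan [4].

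Earlier work in this setting seeks conditions for a normal limit. Newman [7] proved the central limit theorem for stationary NA sequences. Yang [15] bounded the error of the normal approximation to (1.2) for NA errors. Liang and Li [6] treated (A1) and reached the rate $n^{-1/4}(\log n)^{3/4}$. Ding, Chen and Li [3] and Tang et al. [13] later considered weaker forms of negative dependence. Besides a lower bound on the variance, the theorem of [6] requires

$$u(q)=\sup_j\sum_{i:|i-j|\ge q}|\mathrm{Cov}(e_i,e_j)|\to0 .$$

This is automatic for stationary NA sequences, but (A1) does not include stationarity. Some such condition is needed for normality. Pemantle [9] showed that exchangeable binary variables with an ultra-log-concave sum are NA, and conditioning a binomial sum to lie in an interval then gives arrays with truncated normal limits.

Results that need no covariance decay are mainly inequalities. Shao [11] proved that an NA sum is dominated in convex order by its independent version. For NA indicators, a size-bias ordering appears in Papadatos and Papathanasiou [8] and is developed by Daly [1]. Daly [2] also applies Stein's method to the normal approximation of NA sums.

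In this paper we ask which laws can replace the normal law in the theorem of [6] when the hypothesis $u(q)\to0$ is deleted. For small, asymptotically nonnegative coefficients, the answer is the class of laws with a bounded Stein kernel. This class has been studied for its concentration properties by Viens [14] and Saumard [10]. The necessity of the condition is a continuous counterpart of the ordering in [1, 8], proved by Stein's leave-one-out argument [12]. The main work lies in the sufficiency, which rests on a correlation inequality for perpendicular half-planes (Lemma 3.2).

Section 2 states the results and Section 3 the lemmas. The results are proved in Section 4 and the lemmas in Section 5.

Throughout, $C$ is an absolute positive constant that may vary between occurrences. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $x^\pm=\max(\pm x,0)$.

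## 2. The main results

Regard the weights and the filter $\{\psi_j\}$ as fixed, and put

$$c_{nl}=\sum_{i=1}^nw_{ni}\psi_{i-l},\qquad \rho_n^2=\sum_{l\in\mathbb Z}c_{nl}^2,\qquad \sigma_n^2=\mathrm{Var}(g_n).$$

Thus $\rho_n^2$, which we assume positive, is the variance that $g_n$ would have if the innovations were independent. With $\theta_{nl}=c_{nl}/\rho_n$, define

$$S_n=\frac{g_n-Eg_n}{\sigma_n},\qquad T_n=\frac{g_n-Eg_n}{\rho_n}\overset{\mathcal D}{=}\sum_l\theta_{nl}e_l .$$

We use the following conditions.

**(A2)** $\liminf_n\sigma_n/\rho_n>0$.

**(A3)** $\theta_n^*:=\max_l|\theta_{nl}|\to0$ and $\nu_n:=\sum_l(\theta_{nl}^-)^2\to0$.

For an integrable variable $Z$ with law $\mu$, let $m(x)=E[(Z-EZ)I(Z>x)]\ge0$ and

$$K(Z)=K(\mu)=\inf\{K\ge0:\ m(x)\,dx\le K\mu(dx)\}.$$

If $\mu$ has a density $f$ that is positive on an interval and zero elsewhere, then $m/f$ is its Stein kernel and $K(\mu)$ is the essential supremum of that kernel. In general we say that $\mu$ has a *bounded Stein kernel* if $K(\mu)<\infty$. Singular parts are allowed.

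**Theorem 2.1.** *There is an absolute constant $\kappa>0$ such that the following statements hold whenever (A3) does.*

(a) *Assume (A1) and (A2). Then $\{S_n\}$ is tight, and every subsequential limit law $\mu$ has mean $0$, variance $1$ and $K(\mu)<\infty$. If $\sigma_n^2/\rho_n^2\to v$ along the same subsequence, then $v\le1/K(\mu)$.*

(b) *Let $\mu$ have mean $0$, variance $1$ and $K(\mu)<\infty$, and let $0<v\le\kappa/K(\mu)$. Then there is an NA sequence $\{e_t\}$ of standard normal variables for which (A2) holds and, along a subsequence, $S_n$ converges in law to $\mu$ and $\sigma_n^2/\rho_n^2\to v$.*

**Corollary 2.1.** *Assume (A3).*

(a) *If (A2) is dropped, the laws that occur under (A1) as subsequential limits of $S_n$ are exactly those with mean $0$ and variance at most $1$.*

(b) *For $z\ge1$, the supremum of $\limsup_nP(|S_n|>z)$ over all innovations satisfying (A1) and (A2) is $z^{-2}$.*

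So the interval $g_n\pm1.96\sigma_n$, built from the true variance, may cover $Eg_n$ with probability as low as about 74%. The interval built from $\rho_n$ behaves much better. For $z\ge0$ let

$$p_1(z)=\frac{\phi(z)}{\phi(z)+z\Phi(z)},\qquad p_2(z)=\frac{\phi(z)}{\phi(z)+z(\Phi(z)-\frac12)} .$$

**Theorem 2.2.** *Assume (A1), and put*

$$a_n=\nu_n^{1/3}+\inf_{y>0}\big\{y+Ee_0^2I(\theta_n^*|e_0|>y)\big\}.$$

*Then for all $n$ and all $z>0$,*

$$P(T_n\ge z)\le p_1(z)+C(1+z)a_n,\qquad P(|T_n|\ge z)\le p_2(z)+C(1+z)a_n .$$

**Corollary 2.2.** *Assume (A3).*

(a) *Under (A1), $\limsup_nP(|T_n|\ge z)\le p_2(z)$ for every $z>0$. In particular,*

$$\liminf_nP(|g_n-Eg_n|\le1.96\rho_n)\ge0.9409 .$$

(b) *For every $z>0$ there are innovations satisfying (A1) and (A2) for which*

$$\limsup_nP(T_n>z)>\bar\Phi(z),\qquad \limsup_nP(|T_n|>z)>2\bar\Phi(z).$$

**Remark 2.1.** (a) Up to centering and scaling, the limits in Theorem 2.1 include all beta laws and the half-normal law. They also include every law on a bounded interval whose absolutely continuous part has density bounded below there, whatever its singular part. They exclude the exponential law, every law whose support has a gap, and every law with a continuous density that vanishes at an interior point of its support.

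(b) In [6] it is assumed that $\sum_i|w_{ni}|=O(1)$ and $\max_i|w_{ni}|=O(\sigma_n^2)$. This implies (A2), because $\rho_n^2\le(\sum_j|\psi_j|)^2\sum_iw_{ni}^2$. The two assumptions are equivalent for weights with $\sum_i|w_{ni}|=O(1)$ and $\max_i|w_{ni}|=O(\rho_n^2)$.

(c) Condition (A3) allows the filter to change sign. Extend $w_n=(w_{ni})$ by zero to $\mathbb Z$, and let $\Delta w_n$ be its sequence of differences. Suppose that $w_n\ge0$, $\Psi=\sum_j\psi_j>0$ and $\|\Delta w_n\|_2=o(\|w_n\|_2)$. Then

$$\|c_n-\Psi w_n\|_2\le\sum_j|\psi_j|\min(2\|w_n\|_2,\,|j|\,\|\Delta w_n\|_2)=o(\|w_n\|_2),$$

and $\max_iw_{ni}^2\le2\|w_n\|_2\|\Delta w_n\|_2$. Hence (A3) holds. This covers the usual kernel weights on an equispaced design, for a nonnegative, compactly supported kernel of bounded variation.

(d) If $E|e_0|^{2+\delta}<\infty$, then $a_n=O(\nu_n^{1/3}+(\theta_n^*)^{\delta/(1+\delta)})$. For $\nu_n=0$ and $\theta_n^*=O(n^{-1/2})$, the remainder is $O(n^{-1/4})$ under third moments and $O(n^{-1/2})$ for bounded innovations. The leading term $p_1(z)$ is smaller than the bound $(1+z^{-2})\bar\Phi(z)$ that Viens [14] obtained under a Malliavin calculus condition implying $K\le1$.

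(e) We do not determine the best $\kappa$ or the exact worst-case coverage. Nor do we classify the limits when $\nu_n\not\to0$.

## 3. Some preliminary lemmas

Let $\{X_l\}$ be NA, let the functions $f_l$ be nondecreasing, and let the $\lambda_l$ be real. Separating the positive from the negative $\lambda_l$ gives

$$\mathrm{Var}\Big(\sum_l\lambda_lf_l(X_l)\Big)\le2\sum_l\lambda_l^2\,\mathrm{Var}f_l(X_l).\tag{3.1}$$

The factor $2$ can be omitted if the $\lambda_l$ have a common sign.

By Fubini's theorem, $\mathrm{Cov}(Z,f(Z))=\int f'm$ for bounded $C^1$ nondecreasing $f$. Hence $K(Z)\le K$ if and only if

$$\mathrm{Cov}(Z,f(Z))\le K\,Ef'(Z)\tag{3.2}$$

for all $f$ whose derivative is nonnegative, continuous and compactly supported. It follows that $K(aZ+b)=a^2K(Z)$, that $K$ is subadditive over independent sums, and that $K=\sigma^2$ for a normal law of variance $\sigma^2$.

**Lemma 3.1.** *Let $\{X_l\}$ be centered and NA, with $\sum_l\|X_l\|_2<\infty$ and $\sum_lEX_l^2\le1$. Put $W=\sum_lX_l$ and fix $y>0$. Let $f$ be bounded, nondecreasing and $1$-Lipschitz. Let $h:\mathbb R\to[0,1]$ be measurable, with $f'(x+s)\le h(x)$ for every $x$ and almost every $s\in(-y,y)$. Then*

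$$E[Wf(W)]\le Eh(W)+\sqrt2\,y+\sum_lEX_l^2I(|X_l|>y).$$

Let $G$ be standard normal and independent of $Z$. We say that $Z$ has *property* (Q) if, for all $t>0$ and all real $x_1,x_2$,

$$P(G+tZ>x_1,\ Z-tG>x_2)\le P(G+tZ>x_1)\,P(Z-tG>x_2).$$

This is negative quadrant dependence of the pair $(G+tZ,Z-tG)$. It implies that nondecreasing functions of the two coordinates have nonpositive covariance (Lehmann [5]). Property (Q) is preserved by translations of $Z$ and by weak limits. For square-integrable $Z$ it forces $\mathrm{Var}Z\le1$.

**Lemma 3.2.** *There is an absolute constant $\kappa>0$ such that every $Z$ with $K(Z)\le\kappa$ has property (Q).*

**Lemma 3.3.** *If $N$ is standard normal and $c\in\mathbb R$, then $\min(N,c)$ has property (Q).*

**Lemma 3.4.** *Assume (A3). Let $Z_1,Z_2,\dots$ be centered variables with property (Q) and finite variances $v_k>0$, and let $\varepsilon_k>0$. Then there are an NA sequence $\{e_t\}$ of standard normal variables, indices $n_1<n_2<\cdots$, and variables $Z_k'\overset{\mathcal D}{=}Z_k$ such that*

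$$\Big\|\sum_l\theta_{n_kl}e_l-Z_k'\Big\|_2\le\varepsilon_k\quad\text{for all }k,\qquad \frac{\sigma_n^2}{\rho_n^2}\ge\frac14\inf_kv_k\quad\text{for all }n .$$

## 4. Proofs of the main results

We identify $T_n$ with $\sum_l\theta_{nl}e_l$ and put $W_n=\sum_l\theta_{nl}^+e_l$. By (3.1),

$$EW_n^2\le1,\qquad E(T_n-W_n)^2\le\nu_n,\qquad \sigma_n^2\le2\rho_n^2 .\tag{4.1}$$

Lemma 3.1 applies to $X_l=\theta_{nl}^+e_l$, and its last term is at most

$$\Lambda_n(y):=Ee_0^2I(\theta_n^*|e_0|>y).$$

**Proof of Theorem 2.1.** (a) Tightness follows from $ES_n^2=1$.

We first show that $\{W_n^2\}$ is uniformly integrable. Write $e_l=e_l'+e_l''$, where $e_l'$ is the centered version of $\max(-b,\min(e_l,b))$. Both parts are nondecreasing functions of $e_l$. For centered NA variables, Shao [11, Theorem 2] gives

$$E\Big(\sum X_l\Big)^4\le C\Big\{\sum EX_l^4+\Big(\sum EX_l^2\Big)^2\Big\}.$$

Thus $\sum_l\theta_{nl}^+e_l'$ is bounded in $L^4$ for each fixed $b$. By (3.1), the second moment of $\sum_l\theta_{nl}^+e_l''$ is at most $Ee_0^2I(|e_0|>b)$, which tends to $0$ as $b\to\infty$. This proves the uniform integrability.

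Now let $S_n$ converge in law to $Y\sim\mu$ along a subsequence. By (A2) and (4.1), we may also assume that $\sigma_n^2/\rho_n^2\to v\in(0,2]$. Then $W_n$ converges in law to $Z=\sqrt v\,Y$, and $EW_n^2\to v$. Uniform integrability gives $EY=0$ and $EY^2=1$.

Take $f$ as in (3.2), scaled so that $f'\le1$. Apply Lemma 3.1 with the continuous function $h(x)=\max_{|s|\le y}f'(x+s)$. Since $\Lambda_n(y)\to0$, we obtain

$$E[Zf(Z)]\le Eh(Z)+\sqrt2\,y .$$

Letting $y\to0$ gives $K(Z)\le1$, that is, $vK(\mu)\le1$.

(b) Let $Y\sim\mu$ and $Z=\sqrt v\,Y$. Then $K(Z)\le\kappa$, so $Z$ has property (Q) by Lemma 3.2. Apply Lemma 3.4 with $Z_k=Z$ and $\varepsilon_k=1/k$. Then (A2) holds, $T_{n_k}$ converges in law to $Z$, and $\sigma_{n_k}^2/\rho_{n_k}^2=ET_{n_k}^2\to v$. □

**Proof of Corollary 2.1.** Every law $\mu$ with mean $0$ and variance at most $1$ is a weak limit of standardized laws $\mu_k$ with $K(\mu_k)<\infty$. To construct them, first truncate and center $\mu$. Supply any missing variance by a small mass at two distant symmetric points. Then mix in a small multiple of the uniform law on an interval containing the support, and standardize. The resulting $m$ is bounded and vanishes outside an interval on which $\mu_k$ dominates a positive multiple of Lebesgue measure, so $K(\mu_k)<\infty$.

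(a) The conditions are necessary because $ES_n=0$ and $ES_n^2=1$. Conversely, let $Y_k\sim\mu_k$ and $v_k=\kappa/K(\mu_k)$. By Lemma 3.2, we may apply Lemma 3.4 to $Z_k=\sqrt{v_k}\,Y_k$ with $\varepsilon_k=\sqrt{v_k}/(2k)$. Then $\|S_{n_k}-Z_k'/\sqrt{v_k}\|_2\to0$, so $S_{n_k}$ converges in law to $\mu$.

(b) The upper bound is Chebyshev's inequality. For $z'>z$, let $\mu$ put mass $1/(2z'^2)$ at each of $\pm z'$ and the rest at $0$. The approximating laws satisfy $\liminf_k\mu_k\{|x|>z\}\ge z'^{-2}$, and each of them is a limit under (A2) by Theorem 2.1(b). Let $z'\downarrow z$. □

**Proof of Theorem 2.2.** Put

$$r_1=\Phi/\phi,\qquad r_2=(\Phi-\tfrac12)/\phi,\qquad D_1=(-\infty,z),\qquad D_2=(-z,z).$$

Then $r_j'=1+xr_j$ and $p_j(z)=1/r_j'(z)$. We have $r_1(x)=\int_0^\infty e^{xs-s^2/2}ds$, while $r_2$ is odd with nonnegative Taylor coefficients. In both cases,

$$0<r_j'\le r_j'(z)\quad\text{and}\quad|r_j''|\le r_j''(z)\qquad\text{on }D_j .$$

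Fix $j$ and write $p=p_j(z)$. Let $f=pr_j$ on $D_j$, extended continuously by constants. Let $\lambda=f'$ on $D_j$ and $\lambda=1$ elsewhere. Then $0\le\lambda\le1$, and $\lambda$ is Lipschitz with constant

$$L=pr_j''(z)=f(z)+z\le C(1+z).$$

Moreover $\lambda(x)\le p+xf(x)$ for all $x$. There is equality on $D_j$, and outside $D_j$ we have $xf(x)\ge zf(z)=1-p$.

Let $\mathcal E=\{x:\mathrm{dist}(x,D_j)\ge y\}$. Lemma 3.1 applies with $h=\min(1,\lambda+Ly)-I_{\mathcal E}$ and gives

$$E\lambda(W_n)-p\le E[W_nf(W_n)]\le E\lambda(W_n)-P(W_n\in\mathcal E)+(L+\sqrt2)y+\Lambda_n(y).$$

Hence

$$P(W_n\ge z+y)\le p_1(z)+C(1+z)y+\Lambda_n(y),\tag{4.2}$$

and the same bound holds for $|W_n|$ with $p_2$ in place of $p_1$.

By (4.1), $P(|T_n-W_n|>\nu_n^{1/3})\le\nu_n^{1/3}$. Also $p_j(0)=1$, and $p_j'=-p_j(z+p_jr_j)$ is bounded on $[0,\infty)$. If $z>y+\nu_n^{1/3}$, apply (4.2) with $z-y-\nu_n^{1/3}$ in place of $z$. Otherwise the required bound follows from $1\le p_j(z)+Cz$. Finally take the infimum over $y$. □

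**Proof of Corollary 2.2.** (a) Under (A3) we have $a_n\to0$, and $p_2(1.96)<0.0591$.

(b) Let $d=E(N-z)^+>0$ and $Z=\min(N,z)+d$. This variable is centered and has property (Q) by Lemma 3.3. By Lemma 3.4, it is a subsequential limit of $T_n$ for some innovations satisfying (A1) and (A2). It remains to note that

$$P(Z>z)=P(N+d>z)>\bar\Phi(z),\qquad P(|Z|>z)=P(|N+d|>z)>2\bar\Phi(z).\quad□$$

## 5. Proofs of lemmas

**Proof of Lemma 3.1.** Negative association gives $E[X_lf(W-X_l)]\le0$, first for finite sums and then in the limit. The assumptions on $f$ and $h$ give

$$X_l\{f(W)-f(W-X_l)\}\le\min(X_l^2,y^2)\,h(W)+X_l^2I(|X_l|>y).$$

Let $Q=\sum_l\min(X_l^2,y^2)$, so that $EQ\le1$. Each summand splits into the monotone parts $\min(X_l^+,y)^2$ and $\min(X_l^-,y)^2$. Applying (3.1) to the two resulting sums yields $\mathrm{Var}\,Q\le2y^2$. Therefore

$$E[Qh(W)]\le Eh(W)+E|Q-EQ|\le Eh(W)+\sqrt2\,y,$$

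and summing over $l$ proves the lemma. □

**Proof of Lemma 3.2.** Let $\kappa=1/(8M)$, where $M\ge192$ is a large absolute constant chosen at the end, and put $\eta=M^{-1/2}$. No constant $C$ below depends on $M$.

*Step 1: reductions.* Add to $Z$ an independent normal variable of arbitrarily small variance. Since (Q) passes to weak limits, we may assume that $Z$ has a positive continuous density $f_Z$ with

$$f_Z\ge4Mm.\tag{5.1}$$

Translate $Z$ so that its median is $0$. Replacing $(t,G)$ by $(1/t,-G)$ interchanges the two coordinates in (Q), up to positive factors. We may therefore assume that $t\le1$.

Write $x_1=\gamma+tz$ and $x_2=z-t\gamma$, and put

$$X=Z-z,\qquad Y=G-\gamma,\qquad A=\{Y+tX>0\},\qquad B=\{X-tY>0\}.$$

With $\alpha=P(A)$ and $\beta=P(B)$, we must prove that

$$H:=P(A\cap B)-\alpha\beta\le0 .$$

Changing the signs of $Z,G,z,\gamma$ replaces both events by their complements, up to null sets, and leaves $H$ unchanged. So we assume that $z\ge0$. Note that $A\cap B\subset\{X>0\}$. Set

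$$p=P(X>0)\le\tfrac12,\qquad a=t|\gamma|,\qquad b=tz,\qquad s=b+t\eta,$$

and

$$q=az+b^2=|\gamma|b+b^2 .$$

*Step 2: tail estimates.* Let $F$ be the distribution function of $Z$, and $\bar F=1-F$. Then

$$m(x)=F(x)E(Z-x)^++\bar F(x)E(x-Z)^+=\int F(x\wedge y)\bar F(x\vee y)\,dy.\tag{5.2}$$

For $x\ge0$ this gives $m(x)\ge x\bar F(x)/2$. By (5.1), $e^{Mx^2}\bar F(x)$ is nonincreasing on $[0,\infty)$. By symmetry, so is $e^{Mx^2}F(-x)$. Hence, for $x\ge0$,

$$P(X>x)\le pe^{-M(2zx+x^2)},\qquad P(X>-x)\ge pe^{Mz\min(x,z)},\qquad p\le e^{-Mz^2}.\tag{5.3}$$

Call a nonnegative variable $\zeta$ *small* if $P(\zeta>x)\le e^{-Mx^2}$ for all $x\ge0$. The variable $|Z|$ is small, and so is $X$ conditioned on $X>0$. A small variable satisfies $Ee^{M\zeta^2/2}\le2$, and

$$E\zeta\le\eta,\qquad Ee^{r\zeta}\le2e^{r^2/(2M)}\quad(r\ge0).\tag{5.4}$$

The normal law satisfies $\phi(x)\le(1+x^+)\bar\Phi(x)$. Therefore

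$$\bar\Phi(x)\le\bar\Phi(y)e^{(y-x)(1+y)}\qquad(x\le y,\ y\ge0).\tag{5.5}$$

In particular $\bar\Phi(b)\ge C^{-1}e^{-2q}$. We shall also use the following bound for small $\zeta$:

$$E\bar\Phi(|\gamma|-b-t\zeta)\le Ce^{5q+a^2/64}\,\bar\Phi(|\gamma|+s).\tag{5.6}$$

To prove it, apply (5.5) with $y=|\gamma|+s$. The exponent is at most

$$\{2b+t(\eta+\zeta)\}(2+|\gamma|+b)\le2+4q+r(\eta+\zeta),\qquad r=2+a+b .$$

By (5.4), $Ee^{r(\eta+\zeta)}\le2e^{1/2+r^2/M}$. Finally $r^2/M\le3(4+a^2+q)/M\le1+q+a^2/64$.

*Step 3: localization.* Suppose from now on that $H>0$. We claim that

$$1\le Ce^{7q+a^2/64}\,\Theta,\qquad\text{where }\Theta=\exp\big(-a^2/32-\sqrt M\,q/8\big).\tag{5.7}$$

*Case 1: $\gamma\le0$.* We use the identity

$$H=(1-\alpha)P(A\cap B)-\alpha P(B\setminus A).$$

Since $A\supset\{Z>0,\ G>b\}$, we have $\alpha\ge C^{-1}e^{-2q}$. Also

$$1-\alpha=E\bar\Phi(|\gamma|-b+tZ),$$

which is bounded by (5.6) with $\zeta=|Z|$.

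The event $B\setminus A$ contains $\{-tb<X\le\eta,\ Y\le-s\}$. By (5.3), $P(X>-tb)\ge pe^{Mb^2}$ and $P(X>\eta)\le p/2$. Hence

$$P(B\setminus A)\ge\tfrac12\,pe^{Mb^2}\,\bar\Phi(|\gamma|+s).$$

On $A\cap B$ we have $X>0$, and either $G\le-|\gamma|/2$ or $X>a/2$. Thus

$$P(A\cap B)\le p\big\{e^{-\gamma^2/8}+e^{-M(az+a^2/4)}\big\}.$$

Combining these four estimates with $H>0$ gives

$$1\le Ce^{7q+a^2/64}\big\{e^{-\gamma^2/8-Mb^2}+e^{-Mq-Ma^2/4}\big\}.$$

The second term in braces is at most $\Theta$. So is the first, because $a\le|\gamma|$ and $\gamma^2/32+Mb^2/2\ge\sqrt M|\gamma|b/4$. This proves (5.7) in Case 1.

*Case 2: $\gamma>0$.* Now we use

$$H=(1-\beta)P(A\cap B)-\beta P(A\setminus B).$$

The event $A\setminus B$ contains $\{-\eta<Z\le0,\ Y>s\}$, so $P(A\setminus B)\ge\frac14\bar\Phi(\gamma+s)$. Also

$$P(A\cap B)\le p\,E[\bar\Phi(\gamma-tX)\mid X>0].$$

By (5.6), the assumption $H>0$ implies

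$$1\le Ce^{5q+a^2/64}\;p(1-\beta)/\beta.\tag{5.8}$$

Here $B=\{X>tG-a\}$. Suppose first that $a\le2z$. Then $a+tb\le3z$ and $z(a+tb)=q$, so (5.3) gives

$$\beta\ge P(G\le-b)\,P(X>-a-tb)\ge C^{-1}e^{-2q}\,pe^{Mq/3}.$$

Since $a^2\le2q$, we obtain $p/\beta\le Ce^{2q}\Theta$.

Suppose instead that $a>2z$. Then $B\supset\{Z-tG>-a/2\}$. Hence $\beta\ge1/4$ and

$$1-\beta\le P(Z<-a/8)+P(G\ge3a/8)\le2e^{-a^2/16}.$$

Thus $p(1-\beta)/\beta\le8e^{-a^2/16-Mz^2}\le8\Theta$, where we used $a^2/32+Mz^2/2\ge\sqrt M\,az/4$ and $b\le z$. In both subcases, (5.8) yields (5.7).

For large $M$, inequality (5.7) forces $a\le C$ and $q\le C\eta$. Consequently the number $\ell=t(1+|\gamma|)$ satisfies

$$\ell\le C,\qquad \ell z=b+az\le C\eta^{1/2}.\tag{5.9}$$

*Step 4: the remaining range.* Write

$$I_A=I(Y>0)+I_{\Delta_+}-I_{\Delta_-},$$

where

$$\Delta_+=\{-tX<Y\le0\}\subset B,\qquad \Delta_-=\{0<Y\le-tX\}\subset B^c .$$

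Put $\omega=\Phi(\gamma)\bar\Phi(\gamma)$, $\beta_+=P(B\mid Y>0)$ and $\beta_-=P(B\mid Y\le0)$. Then $\beta_+\le p\le\beta_-$ and $\beta\le\beta_-$. Taking covariances with $I_B$ gives the exact formula

$$H=-\omega(\beta_--\beta_+)+(1-\beta)P(\Delta_+)+\beta P(\Delta_-).\tag{5.10}$$

We first bound the positive terms. We have

$$P(\Delta_\pm)=t\int_0^\infty\phi(\gamma\mp tx)P(\pm X>x)\,dx\le t\phi(\gamma)\int_0^\infty e^{ax}P(\pm X>x)\,dx .$$

By the monotonicity found in Step 2, the probability densities on $[0,\infty)$ proportional to $\bar F(z+x)$ and to $F(-x)$ belong to small variables. So (5.4) gives

$$\int_0^\infty e^{ax}P(X>x)\,dx\le2e^{a^2/(2M)}EX^+,$$

$$\int_0^\infty e^{ax}F(z-x)\,dx\le e^{az}\Big\{\int_0^zF(x)\,dx+2e^{a^2/(2M)}\int_0^\infty F(-x)\,dx\Big\}\le2e^{az+a^2/(2M)}EX^- .$$

Since $a\le C$, $az\le C$ and $t\phi(\gamma)\le2\ell\omega$, it follows that

$$P(\Delta_\pm)\le C\ell\omega\,EX^\pm .$$

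By (5.2), $m(z)=(1-p)EX^++pEX^-$. Hence $EX^++\beta EX^-\le2\beta_-m(z)/p$. With $R=\ell m(z)/p$, formula (5.10) now gives

$$H\le\omega\beta_-\{CR-(1-\beta_+/\beta_-)\}.\tag{5.11}$$

Moreover, (5.4) and (5.9) give

$$R\le\ell(EX^+/p+EX^-)\le\ell(z+2\eta)\le CM^{-1/4}.\tag{5.12}$$

It remains to bound the negative term in (5.11). Let $J=(z-\ell,z]$ if $\gamma>0$, and $J=(z,z+\ell]$ if $\gamma\le0$. Put

$$\lambda=\min\{\tfrac12,\ P(Z\in J)/p\}.$$

If $\gamma>0$, then $G\le-1$ implies $tY\le-\ell$, so $\beta_-\ge p+\Phi(-1)P(Z\in J)$. If $\gamma\le0$, then $G\ge1$ implies $tY\ge\ell$, so $\beta_+\le p-\Phi(-1)P(Z\in J)$. In either case,

$$1-\beta_+/\beta_-\ge\tfrac12\Phi(-1)\lambda .$$

Suppose that $\lambda<1/2$. For $x\in J$ we then have $F(x)\ge F(z)/2$ and $\bar F(x)\ge\bar F(z)/2$, and one of these holds without the factor $1/2$. The integral in (5.2) shows that $m(x)\ge m(z)/2$ on $J$. By (5.1), $P(Z\in J)\ge2M\ell m(z)$, that is, $\lambda\ge2MR$. If instead $\lambda=1/2$, then (5.12) gives $\lambda\ge C^{-1}M^{1/4}R$.

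In both cases (5.11) becomes

$$H\le\omega\beta_-R\,(C-C^{-1}M^{1/4}).$$

For $M$ large enough, this contradicts $H>0$. □

**Proof of Lemma 3.3.** Define $X,Y,A,B,H$ as in Step 1 above, now for arbitrary $t>0$ and real $z,\gamma$. Then

$$H=P(A\cap B)P(A^c\cap B^c)-P(A\setminus B)P(B\setminus A).$$

For $Z=N$ the events $A$ and $B$ are independent, so $H=0$.

Replace $N$ by $\min(N,c)$. If $z\ge c$, then $A\cap B$ becomes empty. If $z<c$, the replacement only lowers positive values of $X$ to smaller positive values. It does not change $A^c\cap B^c\subset\{X\le0\}$, and it can only shrink $A\cap B$. It can only enlarge

$$A\setminus B=\{-Y/t<X\le tY\}\qquad\text{and}\qquad B\setminus A=\{tY<X\le-Y/t\}.$$

Thus $H\le0$ in both cases. □

**Proof of Lemma 3.4.** *Step 1: one block.* Let $Z$ be centered, with property (Q) and variance $v\in(0,1]$. Let $\theta$ be a finite unit vector with positive entries, and let $\Gamma$ be a standard normal vector independent of $Z$. Put

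$$\xi=\Gamma-\langle\theta,\Gamma\rangle\theta+Z\theta .$$

For $Z=0$ this is a normal sample conditioned on its weighted sum, a classical NA example [4]. We have $\langle\theta,\xi\rangle=Z$, and $\xi$ has covariance matrix $\mathrm{Id}-(1-v)\theta\theta^{\mathsf T}\ge v\,\mathrm{Id}$.

To see that $\xi$ is NA, split its coordinates into two nonempty sets $I$ and $J$. Write $\theta_I=cu$ and $\theta_J=su'$, where $u,u'$ are unit vectors with positive entries and $c^2+s^2=1$. The variable

$$G=s\langle u,\Gamma_I\rangle-c\langle u',\Gamma_J\rangle$$

is standard normal, and

$$\xi_I=(sG+cZ)u+\Gamma_I^\perp,\qquad \xi_J=(sZ-cG)u'+\Gamma_J^\perp .$$

Here $\Gamma_I^\perp$ and $\Gamma_J^\perp$ are the components orthogonal to $u$ and $u'$. The four objects $Z,G,\Gamma_I^\perp,\Gamma_J^\perp$ are independent.

Given bounded nondecreasing functions of $\xi_I$ and of $\xi_J$, integrate out $\Gamma_I^\perp$ and $\Gamma_J^\perp$. This leaves the covariance unchanged and produces nondecreasing functions of $G+tZ$ and $Z-tG$, with $t=c/s$. By (Q), the covariance is nonpositive.

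*Step 2: normal marginals.* The coordinate $\xi_l$ is distributed as $\xi(\theta_l)$, where

$$\xi(\vartheta)=\vartheta Z+\sqrt{1-\vartheta^2}\,G .$$

For $\vartheta<1$, let $F_\vartheta$ be the distribution function of $\xi(\vartheta)$, and put

$$h_\vartheta=\Phi^{-1}\circ F_\vartheta,\qquad k_\vartheta^\pm(x)=\int_0^x(h_\vartheta'(y)-1)^\pm dy .$$

As $\vartheta\to0$, the density of $\xi(\vartheta)$ tends uniformly to $\phi$. Hence $h_\vartheta(x)\to x$, $h_\vartheta'\to1$ and $k_\vartheta^\pm\to0$, all locally uniformly. Furthermore,

$$|k_\vartheta^+(x)|\le|h_\vartheta(x)-h_\vartheta(0)|,\qquad |k_\vartheta^-(x)|\le|x|,$$

and $h_\vartheta(\xi(\vartheta))$ is standard normal. By uniform integrability,

$$\delta(\vartheta):=\max_\pm\|k_\vartheta^\pm(\xi(\vartheta))\|_2\to0 .$$

The variables $e_l=h_{\theta_l}(\xi_l)$ are standard normal and NA. The centered variable $e_l-\xi_l$ differs by a constant from $k_{\theta_l}^+(\xi_l)-k_{\theta_l}^-(\xi_l)$, and both functions $k^\pm_{\theta_l}$ are nondecreasing. So (3.1) gives, for every real vector $\lambda$,

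$$\Big\|\sum_l\lambda_l(e_l-\xi_l)\Big\|_2\le3\|\lambda\|_2\max_l\delta(\theta_l).$$

Given $\varepsilon>0$, it follows that whenever $\max_l\theta_l$ is small enough,

$$\Big\|\sum_l\theta_le_l-Z\Big\|_2\le\frac\varepsilon2,\qquad \mathrm{Var}\Big(\sum_l\lambda_le_l\Big)\ge\frac v4\|\lambda\|_2^2\quad\text{for all }\lambda.\tag{5.13}$$

*Step 3: concatenation.* Suppose that $n_1,\dots,n_{k-1}$ and disjoint finite sets $I_1,\dots,I_{k-1}\subset\mathbb Z$ have been chosen. By (A3), for large $n$ there is a finite set $I_k\subset\{l:\theta_{nl}>0\}$, disjoint from the earlier sets, on which $\sum\theta_{nl}^2$ is as close to $1$ as we wish. Let $\theta^{(k)}$ be the restriction of $(\theta_{nl})_l$ to $I_k$, normalized to unit length.

Take $n=n_k>n_{k-1}$ so large that $\|(\theta_{nl})_l-\theta^{(k)}\|_2\le\varepsilon_k/4$ and that (5.13) holds for $\theta^{(k)}$, $Z_k$ and $\varepsilon_k$. Place the corresponding block from Step 2 on $I_k$, independently of the earlier blocks. Fill all indices outside $\bigcup_kI_k$ with further independent standard normal variables.

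The resulting sequence is NA. The first assertion of the lemma follows from (5.13) and (3.1). The second follows by adding the variance bounds in (5.13) over the independent blocks. □
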